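# A Sharp Order Barrier for Window-Based Exact Inference of Gaussian Process Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process (GP) model of a differential equation can be conditioned exactly if each window of consecutive states is turned into linear equations. Ensinger et al. (2024) obtain such equations from multistep and Taylor integrators. One could also use derivatives, integrals, off-grid evaluations and data-dependent weights, and we determine how much this can gain. For smooth vector fields on a torus of dimension $d\ge2$, we consider all equations on $M+1$ states that are polynomial of degree at most $r$ in the field and respond to a constant shift of it. Their order is at most $(M+1)(r+1)-2$, and we find the exact maximum on every grid. It is $2M$ for $r=1$ and $2r$ for $M=1$.

For $r=1$, the barrier extends to the posterior mean. Take one stationary GP, bounded observation functionals, independent windows and step size $h$. Under mild conditions on the hyperparameters, the worst-case error over fields and sampling densities is at least a constant times $h^{2M}$, for any number of windows. On noise-free data, a Matérn GP attains this rate. If the grid is also regular, a sum of $J$ separately conditioned GPs attains $h^{2JM}$.

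## 1 Introduction

We consider the problem of learning the vector field in
$$\dot x(t)=f(x(t))\tag{1}$$
from states recorded at discrete times. Since the states depend nonlinearly on $f$, a GP prior on $f$ is often combined with approximate inference.

Ensinger et al. (2024) avoid this by discretizing first. A multistep integrator is linear in $f$, and a Taylor integrator is linear in the Lie derivatives of $f$. Both lead to standard GP regression. The price is a discretization term in the error bounds, governed by the order of the integrator. The multistep families in their experiments have order $M$ or $M+1$ on $M+1$ states.

It is natural to ask how small this price can be made. Classical $M$-step formulas have order at most $2M$ (Dahlquist 1956), but this does not answer the question. In learning, all states of a window are known before the equation is written down. We may therefore interpolate them, evaluate or differentiate $f$ anywhere, and use weights that are nonlinear functions of the states. Inference remains exact. This freedom can help: for scalar equations without equilibria, we give a linear scheme of order seven with $M=3$.

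Our main result is that it cannot raise the order once $d\ge2$. Our contributions, for smooth fields on a torus, are:

- the exact maximal order, for $d\ge2$, of all schemes that are polynomial of a given degree in the field and respond to constant shifts (Theorem 1);
- a worst-case lower bound of order $h^{2M}$, for $d\ge2$, on the posterior mean of one stationary GP with bounded observation functionals, independent windows and a noise variance that does not dominate the prior (Theorem 2); and
- a matching upper bound for noise-free data, together with a construction for regular grids that passes the barrier by using several GPs (Theorem 3).

## 2 Technical Background

We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with the uniform probability measure $dz$. Points and differences are represented in $[-\pi,\pi)^d$, and $e_1,\dots,e_d$ are the constant coordinate fields. The norm $\|g\|_{C^m}$ is the largest supremum norm of a partial derivative of order at most $m$. A *bounded class* is a set of smooth fields that is bounded in every $C^m$.

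### 2.1 Numerical Integration

Fix a grid $0=\tau_0<\dots<\tau_M$ with $M\ge1$, and a step size $0<h\le h_0:=\min(1,1/\tau_M)$. The grid is *regular* if $\tau_j=j$. With $\varphi^t$ the flow of (1), the *window* starting at $z$ is
$$X(f,z)=(x_0,\dots,x_M),\qquad x_j=\varphi^{h\tau_j}(z).$$
The Lie derivatives are $f^1=f$ and $f^{l+1}=(f\cdot\nabla)f^l$, so that $x^{(l)}(t)=f^l(x(t))$.

**Multistep integrators:** Given coefficients with $\sum_ja_j=0$ and $\sum_jb_j=1$, a candidate field $g$ is asked to satisfy
$$\sum_{j=0}^Mb_j\,g(x_j)=\frac1h\sum_{j=0}^Ma_j(x_j-x_0).\tag{2}$$

**Taylor integrators:** For $M=1$ and $\tau_1=1$, the requirement is
$$\sum_{l=1}^r\frac{h^{l-1}}{l!}g^l(x_0)=\frac{x_1-x_0}h.\tag{3}$$
This equation has degree $r$ in $g$. Ensinger et al. make it linear by giving each $g^l$ its own GP.

### 2.2 Gaussian Process Regression

Let the components of $g$ be independent centered GPs with a stationary kernel $k$, and put $\bar k=\int k(z,0)\,dz$. We assume that the reproducing kernel Hilbert space $H$ embeds continuously in $C^m$.

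Each window $X$ is converted into an observation
$$Y_X=L_Xg+\mathcal N(0,\lambda I),$$
with noise modeled as independent between windows. Here $L_X$ is a bounded linear map from $C^m$ fields to $\mathbb R^n$. Both $L_Xg$ and $Y_X$ are Borel functions of $X$, and $Y_X$ is bounded for each $h$. The posterior mean given $X_1,\dots,X_N$ is (Kimeldorf and Wahba 1971)
$$\mu=\arg\min_{g\in H}\ \sum_{i=1}^N|L_{X_i}g-Y_{X_i}|^2+\lambda\|g\|_H^2.\tag{4}$$
The multistep GP takes the two sides of (2) as $L_Xg$ and $Y_X$.

## 3 Method

We now state the barrier and its consequences. All theorems are proved in the appendix.

**Main idea and setup:** A linear equation that holds for several fields also holds for their average. However, an average of fields that reproduce a window need not reproduce it.

To quantify this, let $u$ be the polynomial of degree $2M+1$ with $u=0$ and $u'=h^{2M}$ at all times $h\tau_j$. Its coefficients stay bounded as $h\to0$. Put $v=u'-h^{2M}$, and consider the planar systems with $\dot s=1$ and
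$$\dot y=u'(s),\qquad \dot y=v'(s)+(y-v(s)),\qquad \dot y=-v'(s)-(y+v(s)).$$
They have the solutions $u$, $v$ and $-v$. Thus all three produce the same window from the origin as $\dot y=0$. Their average with weights $\frac12,\frac14,\frac14$ is $\dot y=h^{2M}/2$. A linear equation that accepts all correct explanations of this window must therefore accept a spurious drift of size $h^{2M}/2$.

**Schemes:** Fix $h$. A *scheme of degree $r$* assigns to every $X\in(\mathbb T^d)^{M+1}$ a map $R_X$ from smooth fields to $\mathbb R^n$, which represents the equation $R_X(g)=0$. We require that $R_X$ is a polynomial of degree at most $r$ on each finite-dimensional subspace, and that $R_X(g)$ is Borel in $X$. No locality, continuity or stability is assumed.

The *residual* of the true field is $R_{X(f,z)}(f)$. Since rescaling makes any residual small, we need a normalization. A scheme is *$\kappa$-sensitive in the direction $e$* on a class $\mathcal F$ if
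$$\Big|\partial_\theta R_{X(f,z)}(f+\theta e)\big|_{\theta=0}\Big|\ge\kappa\qquad\text{for all }f\in\mathcal F,\ z\in\mathbb T^d.$$
For a constant field $e$, this derivative is $e$ in (2) and $e+O(h)$ in (3). *Order $P$* means that the residual is $O(h^P)$ uniformly on bounded classes, with sensitivity bounded away from zero.

### 3.1 The Order Barrier

For $r\ge1$, let $U$ be the unique polynomial of degree less than $(M+1)(r+1)$ with
$$U(\tau_j)=0,\qquad U'(\tau_j)=1,\qquad U^{(l)}(\tau_j)=0\quad(2\le l\le r)\tag{5}$$
for all $j$. Put $p=\deg U-1$ and $Q=[-1,1]^d$.

**Theorem 1 (Order barrier).** *Let $d\ge2$. The maximal order of a scheme of degree $r$ is $p$. More precisely:*

*(a) There are a bounded class $\mathcal F_0$ and a constant $c>0$, depending only on $d$, $r$ and the grid, with the following property. For every $h\le h_0$, every scheme of degree $r$ that is $\kappa$-sensitive in the direction $e_2$ on $\mathcal F_0$ satisfies*
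$$\sup_{f\in\mathcal F_0}\int_Q|R_{X(f,z)}(f)|\,dz\ \ge\ c\,\kappa\,h^p.$$

*(b) There is a scheme that is affine in the values $g^l(x_j)$, $1\le l\le r$, and has residual $O(h^p)$ uniformly on each bounded class. For small $h$, it is $\frac12$-sensitive on that class in every constant unit direction.*

*(c) We have $p\le(M+1)(r+1)-2$, with equality if $r$ is odd or $M=1$.*

For $r=1$, the barrier is $2M$ on every grid. In particular, no linear equation on a pair of states has higher order than the trapezoidal rule. For $M=1$, the $r$ Lie derivatives of a Taylor integrator support order $2r$ in place of $r$, and no more.

### 3.2 Error Estimates for the Posterior Mean

A large residual need not produce a large error, because residuals of different windows may cancel in (4). We show that they cannot cancel for all sampling densities.

The data are $N$ windows $X(f,z_i)$, where the $z_i$ are independent with density $\eta$. We assume that, for all $X$,
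$$|L_Xg|\le B\|g\|_{C^m},\qquad |L_Xe|\ge|e|\ \text{ for constant }e,\qquad 0<\lambda\le N\bar k.\tag{6}$$
The multistep GP satisfies the first two conditions with $m=0$ and $B=\sum_j|b_j|$.

**Theorem 2 (Posterior error).** *Let $d\ge2$. There are a bounded class $\mathcal F_1$ and a constant $c>0$, depending only on $d$ and the grid, such that the following holds for all $h\le h_0$ and $N\ge1$. Assume (6) and one of these conditions:*

*(i) The kernel and $\lambda$ do not depend on the data. The windows may be observed with additive noise of any fixed law, drawn independently for each window.*

*(ii) The kernel and $\lambda$ are arbitrary measurable functions of the data. The windows are noise-free, and for windows of fields in $\mathcal F_1$, the value $L_Xg$ depends only on $g$ in the unit ball around $x_0$.*

*Then there are $f\in\mathcal F_1$ and a density $\frac12\le\eta\le2$ such that*
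$$\mathbb E\|\mu-f\|_{C^m}\ \ge\ \frac{c}{B^2+1}\,h^{2M}.$$

The bound does not decrease with $N$. Case (ii) includes hyperparameters trained by marginal likelihood, subject to (6).

### 3.3 Attaining and Passing the Barrier

**One GP:** For $r=1$, the scheme of Theorem 1(b) is the classical formula (2) of order $2M$. Its weights $b_j$ are positive, so $B=1$. On a regular grid, $b_j=\binom Mj^2/\binom{2M}M$.

**Several GPs:** Let the grid be regular. Take the Gauss–Legendre rule on $[0,1]$ with $JM$ nodes $\theta_i$ and weights $w_i$, and split it into $J$ groups of $M$ nodes. Each group $G$ defines coefficients for (2) through
$$\sum_jb_jZ^j=\prod_{i\in G}(1-\theta_i+\theta_iZ),\qquad \frac{\sum_ja_jZ^j}{\sum_jb_jZ^j}=\sum_{i\in G}\frac{w_i(Z-1)}{1-\theta_i+\theta_iZ}.\tag{7}$$
We condition one GP for each group, all on the same windows, and add the posterior means.

**Theorem 3 (Upper bounds).** *Let $d\ge1$ and $m\ge0$, and let the windows be noise-free. Consider either*

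*(a) any grid, $P=2M$, and the posterior mean $\mu$ for the formula of order $2M$; or*

*(b) a regular grid, $P=2JM$, and the sum $\mu$ of the $J$ posterior means defined by (7).*

*Use $\lambda=Nh^{4P+2}$ and a fixed periodic Matérn kernel whose space $H$ has Sobolev exponent greater than $\max(4dP,2m)+d/2$. For each bounded class $\mathcal F$, there is a constant $C$ such that*
$$\mathbb E\|\mu-f\|_{C^m}\le Ch^P$$
*for all sufficiently small $h$, all $N\ge1/h$, all $f\in\mathcal F$ and all densities $\eta\ge\frac12$.*

By (a), $h^{2M}$ is the exact worst-case rate of the methods in Theorem 2 for noise-free data and $N\ge1/h$. By (b), regularly sampled windows determine $f$ to every order. The barrier is therefore caused by conditioning a single GP, and not by a lack of information.

## 4 Related Work

The closest results are the classical order bounds for integrators with constant coefficients. The bound $2M$ for multistep formulas is due to Dahlquist (1956). The formulas in Theorem 1(b) are classical Hermite–Obreshkov formulas (see Hairer, Nørsett and Wanner 1993). Our contribution is the lower bound for arbitrary dependence on the data. The usual test equation $\dot x=\alpha x$ cannot give it, since two nonzero states determine $\alpha$.

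Multistep discovery of dynamics has been analyzed by Keller and Du (2021), Zhu, Wu and Tang (2022), and Liu and Gu (2026). Kernel methods with integrator errors are studied by Ensinger et al. (2024), Leung and Paré (2025), and Hu et al. (2026). These works estimate the error of given integrators, whereas we optimize over all schemes. Weak formulations (Messenger and Bortz 2021) and occupation kernels (Rosenfeld et al. 2019) are further schemes of degree one, provided each equation is computed from one window.

Schötz and Siebel (2024) prove an aliasing lower bound $h^\beta$ for all estimators of $\beta$-Hölder fields on regular grids. Their hard instances oscillate on the scale $h$, and the bound gives no fixed power of $h$ on a bounded class of smooth fields. Our bound concerns a restricted set of methods and holds on one finite-dimensional family that does not depend on $h$.

Theorem 3 builds on two known ideas. The first is the inverse modified equation of a multistep method (Zhu, Wu and Tang 2022). The second is the Gauss–Legendre form of the Padé approximant of the logarithm (see Higham 2001). That a field can be recovered to high order from iterates of its time-$h$ map is also known (Gelfreich and Vieiro 2018).

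## 5 Examples

We give three analytical examples, all on regular grids.

**Fourth order from pairs:** Take $M=1$, $J=2$ and $\theta_\pm=\frac12\pm\frac{\sqrt3}6$. Condition two GPs on
$$(1-\theta_\pm)g_\pm(x_0)+\theta_\pm g_\pm(x_1)=\frac{x_1-x_0}{2h}.$$
In the setting of Theorem 3, the sum of their means has error $O(h^4)$. Every method covered by Theorem 2 is limited to $h^2$.

**Taylor GPs on pairs:** Ensinger et al. explain heuristically why their Taylor model needs varying steps. Here is a quantitative version for $d\ge2$. With fixed starting points and hyperparameters, the posterior mean of that model is linear in the increments $x_1-x_0$, for every $r$.

Let $s$ be the first coordinate and $\zeta=ih/(e^{ih}-1)$. Consider
$$f_A=e_1,\qquad f_B=\cos(s)e_2,\qquad f_C=e_1+\operatorname{Re}(\zeta e^{is})e_2.$$
Their increments are $he_1$, $h\cos(s)e_2$ and the sum of these two. Hence $\mu_C=\mu_A+\mu_B$. But
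$$\|f_C-f_A-f_B\|_\infty=|\zeta-1|\ge|\operatorname{Im}\zeta|=h/2.$$
One of the three errors is therefore at least $h/6$. On pairs with a constant step, $r$ Taylor GPs with fixed hyperparameters give at most order one, while $r$ GPs arranged as in (7) give order $2r$.

**Dimension one:** Let $d=1$, $M=3$ and $f>0$. Let $T$ be the cubic with $T(x_j)=jh$, and define a scheme of degree one by
$$R_X(g)=\frac1h\sum_{j=1}^3w_j\int_{x_{j-1}}^{x_j}T'(x)^2g(x)\,dx-1,\qquad (w_1,w_2,w_3)=\tfrac1{84}(-17,118,-17).$$
Its sensitivity is $1/f(x_0)+O(h)$.

The function $u(x)=\int_{x_0}^xd\xi/f(\xi)-T(x)$ vanishes at all $x_j$, and $T'^2f=1/f-2u'+u'^2f$. Since $\sum_jw_j=1$,
$$R_X(f)=\frac1h\sum_jw_j\int_{x_{j-1}}^{x_j}u'^2f\,dx.$$
Substitute $x=x_0+hf(x_0)\tau$, so that the nodes become $j+O(h)$. The interpolation remainder gives $u'(x)=Kh^3\omega'(\tau)+O(h^4)$, where $\omega=\tau(\tau-1)(\tau-2)(\tau-3)$ and $K$ depends only on $f$ and $x_0$. The $j$-th integral is thus
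$$K^2f(x_0)^2h^7\int_{j-1}^j\omega'^2\,d\tau+O(h^8).$$
The three integrals of $\omega'^2$ are $\frac1{21}(118,34,118)$, so the leading terms cancel and $R_X(f)=O(h^7)$.

For $d\ge2$ and $M=3$, the barrier is six, and the fields in $\mathcal F_0$ also have no equilibria. Data-dependent weights can thus exceed the classical bound on such fields, but only in dimension one.

## 6 Conclusion and Future Work

For $d\ge2$, we determined the maximal order of window equations of any degree in the vector field. For a single GP under the assumptions of Section 3.2, we also obtained the exact worst-case rate of the posterior mean.

For $r>1$, our barrier concerns the residual only. Theorem 2 is a worst case over sampling densities and does not exclude cancellation for one special design, such as a single regularly sampled trajectory. It also does not cover observation functionals computed from the whole data set. These cases, and the behavior of (7) under state noise, remain to be studied.

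## Appendix: Proofs

We first prove the order barrier, then transfer it to the posterior mean, and finally prove the upper bounds. Constants $C$ and $c$ may change from line to line. They never depend on $h$ or $N$, and in the lower bounds they do not depend on the scheme.

### A.1 Proof of Theorem 1(a)

**The class:** Write points as $(s,y,w)$, where $w$ collects the last $d-2$ coordinates. Fix a smooth function $\chi$ that equals one on $Q$ and is supported in $(-2,2)^d$. Let
$$W=\operatorname{span}\{1,s,\dots,s^{p+1},e^s,e^{2s},\dots,e^{rs}\},\qquad\|\gamma\|=\max_{[-1,1]}|\gamma|.$$
For $\gamma\in W$ and $\alpha,\beta\in\mathbb R$, define
$$f_{\alpha,\gamma,\beta}=e_1+\Big[\chi\cdot\big(\gamma'(s)+\alpha(y-\gamma(s))\big)+\beta(1-\chi)\Big]e_2.$$
Let $\mathcal F_0$ consist of these fields with $\alpha\in\{0,\dots,r\}$, $\|\gamma\|\le1$ and $|\beta|\le1$. It is a bounded subset of a finite-dimensional space of smooth fields.

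Let $s_0\in[-1,0]$, $w\in[-1,1]^{d-2}$ and $\|\gamma\|\le1$. For $0\le t\le1$, the curve $(s_0+t,\gamma(s_0+t),w)$ stays in $Q$ and is a trajectory of $f_{\alpha,\gamma,\beta}$ for all $\alpha$ and $\beta$. Denote its window by $X(\gamma,s_0,w)$. Then
$$\varrho_{\alpha,\beta}(\gamma,s_0,w)=\big|R_{X(\gamma,s_0,w)}(f_{\alpha,\gamma,\beta})\big|$$
is the size of the residual of $f_{\alpha,\gamma,\beta}$ at the starting point $(s_0,\gamma(s_0),w)$. It is jointly Borel, because on a finite-dimensional space $R_X$ is a polynomial with Borel coefficients.

**Perturbations that preserve the window:** Put $u(s)=h^{p+1}U((s-s_0)/h)$ and
$$v_0=u,\qquad v_1=u'-h^p,\qquad v_l=u^{(l)}\quad(2\le l\le r).$$
By (5), each $v_l$ vanishes at all points $s_0+h\tau_j$. Adding a multiple of $v_l$ to $\gamma$ therefore leaves the window unchanged. Moreover,
$$v_0'-v_1=h^p,\qquad v_l'-v_{l+1}=0\quad(1\le l<r).\tag{8}$$

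Since $\deg U=p+1$ and $h\le1$, the coefficients of $u$ are bounded uniformly in $h$ and $s_0$. We can thus fix a set $\Theta\subset[0,1]$ of $r+1$ numbers, independent of $h$ and $s_0$, such that $\|\theta v_l\|\le\frac12$ for all $\theta\in\Theta$ and all $l$.

**A telescoping identity:** Fix $s_0$, $w$ and $\gamma$ with $\|\gamma\|\le\frac12$, and let $X=X(\gamma,s_0,w)$. The field $f_{\alpha,\gamma,0}$ is affine in $\alpha$, and the derivative of $R_X$ has degree at most $r-1$. Hence there are linear maps $\ell_0,\dots,\ell_{r-1}$ such that, for every polynomial $q(s)$,
$$\partial_\theta R_X(f_{\alpha,\gamma,0}+\theta\chi qe_2)\big|_{\theta=0}=\sum_{l=0}^{r-1}\alpha^l\ell_l(q).$$
Set $\ell_{-1}=\ell_r=0$. For a polynomial $v\in W$, we have $f_{\alpha,\gamma+\theta v,0}=f_{\alpha,\gamma,0}+\theta\chi(v'-\alpha v)e_2$. The coefficient of $\alpha^l\theta$ in $R_X(f_{\alpha,\gamma+\theta v,0})$ is therefore
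$$E_l(v)=\ell_l(v')-\ell_{l-1}(v),\qquad 0\le l\le r.$$
By (8),
$$\sum_{l=0}^rE_l(v_l)=\sum_{l=0}^{r-1}\ell_l(v_l'-v_{l+1})=h^p\ell_0(1).$$
Splitting $e_2=\chi e_2+(1-\chi)e_2$ gives
$$h^p\,\partial_\theta R_X(f_{0,\gamma,0}+\theta e_2)\big|_{\theta=0}=\sum_{l=0}^rE_l(v_l)+h^p\,\partial_\beta R_X(f_{0,\gamma,\beta})\big|_{\beta=0}.\tag{9}$$

By sensitivity, the left side of (9) has norm at least $\kappa h^p$. On the right side, $R_X(f_{\alpha,\gamma+\theta v_l,0})$ has degree at most $r$ in each of $\alpha$ and $\theta$. By Lagrange interpolation, its coefficients are fixed linear combinations of its values on $\{0,\dots,r\}\times\Theta$. These values are residuals, since $\gamma+\theta v_l$ has the window $X$. The same argument applies to the last term, with $\beta\in\Theta$. Using $h\le1$, we obtain
$$\kappa h^p\le C\sum_{\theta\in\Theta}\Big[\varrho_{0,\theta}(\gamma,s_0,w)+\sum_{\alpha,l=0}^r\varrho_{\alpha,0}(\gamma+\theta v_l,s_0,w)\Big].\tag{10}$$

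**Averaging:** Integrate (10) over $\|\gamma\|\le\frac12$ with respect to a Lebesgue measure on $W$. The $v_l$ do not depend on $\gamma$, and each translated ball lies in the unit ball. Integrating next over $s_0$ and $w$ yields
$$\kappa h^p\le C\sum_{\alpha=0}^r\ \sum_{\beta\in\Theta\cup\{0\}}\ \int_{\|\gamma\|\le1}\iint\varrho_{\alpha,\beta}(\gamma,s_0,w)\,ds_0\,dw\,d\gamma.\tag{11}$$

Fix $\alpha$ and $\beta$, and decompose $\gamma=\gamma_0+\xi e^{\alpha s}$ with $\gamma_0(0)=0$. The field $f_{\alpha,\gamma,\beta}$ does not depend on $\xi$. For fixed $\gamma_0$, consider the map to the starting point,
$$(s_0,\xi,w)\mapsto z=\big(s_0,\ \gamma_0(s_0)+\xi e^{\alpha s_0},\ w\big).$$
It is injective, sends the domain of integration into $Q$, and has Jacobian $e^{\alpha s_0}\ge e^{-r}$. The integral over $(s_0,\xi,w)$ is thus at most
$$C\sup_{f\in\mathcal F_0}\int_Q|R_{X(f,z)}(f)|\,dz.$$
Finally, $\gamma_0$ ranges over a bounded set. Inserting this bound into (11) proves (a). ∎

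### A.2 Proof of Theorem 1(b) and (c)

Let $H_{jl}$, for $0\le j\le M$ and $0\le l\le r$, be the Hermite basis polynomials for the data $\psi^{(l)}(\tau_j)$. Then $U=\sum_jH_{j1}$. Let $b_{jl}$ be the coefficient of $\tau^{p+1}$ in $H_{jl}$, divided by the leading coefficient of $U$. Hermite interpolation reproduces polynomials of degree at most $p$, so
$$\sum_jb_{j1}=1,\qquad\sum_{j,l}b_{jl}\psi^{(l)}(\tau_j)=0\quad\text{if }\deg\psi\le p.\tag{12}$$
Define
$$R_X(g)=\sum_{j=0}^M\Big[\frac{b_{j0}}h(x_j-x_0)+\sum_{l=1}^rh^{l-1}b_{jl}\,g^l(x_j)\Big].$$
This is a scheme of degree $r$.

For small $h$, its residual is $h^{-1}\sum_{j,l}b_{jl}\psi^{(l)}(\tau_j)$ with $\psi(\tau)=x(h\tau)-x_0$. By (12), we may subtract from $\psi$ its Taylor polynomial of degree $p$. The remainder and its first $r$ derivatives are $O(h^{p+1})$, so the residual is $O(h^p)$. The derivative of $R_X$ in a constant unit direction $e$ is $e+O(h)$. Both estimates are uniform on bounded classes, which proves (b).

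For (c), let $\omega(\tau)=\prod_j(\tau-\tau_j)$. By (5), $U'-1=\omega^rq$ for a polynomial $q$ of degree at most $M-1$. Since $U$ vanishes at the nodes,
$$\int_{\tau_{j-1}}^{\tau_j}\omega^rq\,d\tau=-(\tau_j-\tau_{j-1})<0\qquad(1\le j\le M).$$
Hence $q\ne0$ and $p=r(M+1)+\deg q$. This gives the inequality, and equality for $M=1$. If $r$ is odd, $\omega^r$ alternates in sign on the $M$ intervals. Then $q$ changes sign at least $M-1$ times, so $\deg q=M-1$. ∎

For $r=1$, the leading coefficient of $H_{j1}$ is $\omega'(\tau_j)^{-2}$. This gives the positive weights stated in Section 3.3.

### A.3 Proof of Theorem 2

Fix a smooth periodic function $\psi(s)$ with mean one that vanishes for $|s|\le3$. For $f\in\mathcal F_0$, with $r=1$, put
$$\tilde f=f-\Big(\int f_2\,dz\Big)\psi\,e_2.$$
Let $\mathcal F_1$ consist of all these $f$ and $\tilde f$.

**Normal equation:** By stationarity, $\int k(\cdot,z)\,dz=\bar k$. Hence $e_2\in H$ and $\langle g,e_2\rangle_H=\bar k^{-1}\int g_2$. Put
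$$T_X(g)=\langle L_Xg-Y_X,\,L_Xe_2\rangle,\qquad\bar\lambda=\frac{\lambda}{N\bar k}\in(0,1].$$
Let $\hat X_i$ be the observed windows. Differentiating the objective in (4) in the direction $e_2$ gives
$$\frac1N\sum_iT_{\hat X_i}(\mu)+\bar\lambda\int\mu_2=0.$$
By (6), it follows that for the true field $f$,
$$\Big|\frac1N\sum_iT_{\hat X_i}(f)+\bar\lambda\int f_2\Big|\le(B^2+1)\|\mu-f\|_{C^m}.\tag{13}$$

**Choice of density:** For any integrable real function $G$, there is a density $\frac12\le\eta\le2$ with
$$\Big|\int G\eta\Big|\ge\frac14\int|G|.\tag{14}$$
Indeed, after changing the sign of $G$ we may assume $\int G_+\ge\int G_-$. Take $\eta$ proportional to $1+\mathbf 1_{\{G>0\}}$. Then $\int G\eta\ge\frac12\big(2\int G_+-\int G_-\big)\ge\frac14\int|G|$.

**Case (i):** Let $\varepsilon$ be the noise on a window, and define
$$R_X(g)=\mathbb E_\varepsilon T_{X+\varepsilon}(g)+\bar\lambda\int g_2.$$
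This is a scheme of degree one. Its derivative in the direction $e_2$ is $\mathbb E|L_{X+\varepsilon}e_2|^2+\bar\lambda\ge1$.

Theorem 1 provides $f\in\mathcal F_0$ such that $G(z)=R_{X(f,z)}(f)$ satisfies $\int|G|\ge ch^{2M}$. Choose $\eta$ by (14). The expression inside the absolute value in (13) has expectation $\int G\eta$. Jensen's inequality gives the claim.

**Case (ii):** The scheme $T$ does not involve the hyperparameters and is $1$-sensitive in the direction $e_2$. Theorem 1 provides $f\in\mathcal F_0$ with
$$\int_Q|T_{X(f,z)}(f)|\,dz\ge ch^{2M}.$$
For $z\in Q$, both the trajectory up to time $h\tau_M$ and the unit ball around $z$ lie in $\{|s|\le2\}$. There, $f=\tilde f$. Thus $G(z)=T_{X(\tilde f,z)}(\tilde f)$ also satisfies $\int|G|\ge ch^{2M}$.

Take $\tilde f$ as the true field. Since $\int\tilde f_2=0$, the data-dependent number $\bar\lambda$ disappears from (13). We conclude with (14) and Jensen's inequality as before. ∎

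### A.4 Proof of Theorem 3

We first identify the field that a multistep GP learns. The *symbol* of (2) is the power series
$$\frac{\sum_ja_je^{\tau_j\zeta}}{\sum_jb_je^{\tau_j\zeta}}=\sum_{l\ge1}c_l\zeta^l.\tag{15}$$

**Lemma 4 (Multistep posterior).** *Fix $P\ge1$ and any coefficients with $\sum_ja_j=0$ and $\sum_jb_j=1$. Under the assumptions of Theorem 3 on the data, the kernel and $\lambda$, the posterior mean for (2) satisfies*
$$\mathbb E\Big\|\mu-\sum_{l=1}^Pc_lh^{l-1}f^l\Big\|_{C^m}\le Ch^P.$$

*Proof.* Let $q=2P+1$ and $\nu=\max(4dP,2m)$. Then $\lambda=Nh^{2q}$, and $H$ embeds in $C^\nu$. Define
$$Ag=\sum_jb_j\,g\circ\varphi^{h\tau_j},\qquad g^*=\sum_{l=1}^qc_lh^{l-1}f^l.$$

**Empirical error:** Expand $Ag^*(z)$ and $Y_{X(f,z)}$ in $h$ by Taylor's formula. By (15), the coefficients of $h^{l-1}f^l(z)$ agree for $l\le q$. Their difference is therefore $O(h^q)$. Also $\|g^*\|_H\le C$. Comparing $\mu$ with $g^*$ in (4) shows that $\delta=\mu-g^*$ satisfies
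$$\|\delta\|_{C^\nu}\le C,\qquad\frac1N\sum_i|A\delta(z_i)|^2\le Ch^{2q}.\tag{16}$$

**Uniform error:** Divide the torus into $n^d$ congruent cubes, where $n=\lceil h^{-1/(2d)}\rceil$. By the Chernoff bound, every cube contains at least $N/(4n^d)$ starting points, except with probability at most
$$n^d\exp\big(-N/(16n^d)\big)\le Ch^P.$$
By (16), the exceptional event contributes $O(h^P)$ to $\mathbb E\|\delta\|_{C^m}$. Outside it, each cube contains a starting point at which $|A\delta|\le Cn^{d/2}h^q\le Ch^{2P}$. Let $Z$ be the set of these points.

We use the standard sampling inequality (cf. Wendland 2005, Ch. 3)
$$\|g\|_\infty\le C\big(n^{-\nu}\|g\|_{C^\nu}+\max_Z|g|\big).$$
To verify it at a point $x$, lift to $\mathbb R^d$ and take a tensor grid of $\nu^d$ points with corner $x$ and spacing $K/n$. Move each grid point to a point of $Z$ in the same cube. For large $K=K(d,\nu)$, this is a small perturbation of the grid relative to its spacing. Tensor polynomial interpolation on it therefore has bounded weights at $x$. Applying these weights to the Taylor expansion of $g$ at $x$ gives the inequality.

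Since $\|A\delta\|_{C^\nu}\le C$ and $n^{-\nu}\le h^{2P}$, we obtain $\|A\delta\|_\infty\le Ch^{2P}$.

**Removing $A$:** The operator $\mathcal D=f\cdot\nabla$ commutes with composition with the flow, and
$$(I-A)g=-\sum_jb_j\int_0^{h\tau_j}(\mathcal Dg)\circ\varphi^t\,dt.$$
Hence $\|(I-A)^{2P}\delta\|_\infty\le Ch^{2P}\|\mathcal D^{2P}\delta\|_\infty\le Ch^{2P}$. Since $A$ is bounded in the supremum norm, the identity
$$\delta=\sum_{i=0}^{2P-1}(I-A)^iA\delta+(I-A)^{2P}\delta$$
gives $\|\delta\|_\infty\le Ch^{2P}$. The Landau–Kolmogorov inequality then yields
$$\|\delta\|_{C^m}\le C\|\delta\|_\infty^{1/2}\|\delta\|_{C^{2m}}^{1/2}\le Ch^P.$$
The terms of $g^*$ with $l>P$ are $O(h^P)$ in $C^m$, which completes the proof. ∎

By Lemma 4, Theorem 3 follows if the symbol in (a), and the sum of the symbols in (b), equal $\zeta+O(\zeta^{P+1})$.

In (a), the coefficients are $a_j=-b_{j0}$ and $b_j=b_{j1}$. Applying (12) to the Taylor expansion of $\psi(\tau)=e^{\zeta\tau}$ gives
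$$\sum_ja_je^{\tau_j\zeta}=\zeta\sum_jb_je^{\tau_j\zeta}+O(\zeta^{2M+1}),$$
as required.

In (b), setting $Z=1$ in (7) shows that each group has $\sum_ja_j=0$ and $\sum_jb_j=1$. The Gauss–Legendre rule satisfies $\sum_iw_i\theta_i^l=1/(l+1)$ for $l<2JM$. With $\xi=e^\zeta-1$, the sum of the symbols is therefore
$$\sum_i\frac{w_i\xi}{1+\theta_i\xi}=\sum_{l\ge0}(-1)^l\xi^{l+1}\sum_iw_i\theta_i^l=\log(1+\xi)+O(\xi^{2JM+1})=\zeta+O(\zeta^{2JM+1}).$$
This proves Theorem 3. ∎
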